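# Tight Pure DP Guarantees for High-Dimensional Sums via Group-Level Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal error of $\varepsilon$-DP summation as the dimension $d\to\infty$, including the leading constant. Records lie in an $\ell_p$ ball with $p>1$, error is measured in any $\ell_r$ norm, $\varepsilon\le1$, and the dataset size satisfies $d/\varepsilon\ll n\le\exp(d^{o(1)})$. The constant is a capacity per unit cost of a scalar channel. In the Euclidean case the error is $(0.4023\ldots+o(1))\,d/\varepsilon$, against $d/\varepsilon$ for the $K$-norm mechanism. For fixed $\alpha$ and $\varepsilon$, the sample complexity of one-way marginals with maximum error $\alpha$ is $(\ln2+o(1))\,d/(\alpha\varepsilon)$. Our Euclidean mechanism for the add/remove adjacency runs in expected polynomial time in real arithmetic. The other mechanisms are not efficient.

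## 1 Introduction

We study the private release of the sum $s(D)=\sum_{x\in D}x$ of a multiset $D$ of at most $n$ vectors in $\mathbb R^d$. This is the step that DP-SGD repeats in every round. We write $|x|$ for the Euclidean norm and $\|x\|_p=(\frac1d\sum_i|x_i|^p)^{1/p}$ for the normalized $\ell_p$ norm. For a scalar random variable, $\|X\|_p$ is its $L_p$ norm.

The standard pure DP algorithm is the $K$-norm mechanism of Hardt and Talwar [HT10]. If records have norm at most 1 and error is measured in the same norm, its expected error is $d/\varepsilon$ under the add/remove adjacency and $2d/\varepsilon$ under replacement. Lower bounds come from packing arguments, which rest on group privacy:

**Lemma 1.1** (Lemma 2.2 in [Vad17]). *The outputs of an $(\varepsilon,\delta)$-DP mechanism on datasets at distance $j$ are $(j\varepsilon,\,je^{j\varepsilon}\delta)$-indistinguishable.*

Ganesh [Gan24] showed that the true group-level guarantees of DP-SGD can be much stronger than this lemma gives. We ask the reverse question: what example-level guarantee can be obtained from group-level ones?

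For sums in high dimension, we show that the relevant quantity is the information that the noisy sum carries about a group, divided by the group's size. After a small change to the output distribution, the largest such ratio is essentially a pure DP parameter. Lemma 1.1 shows that no smaller parameter is possible.

For a scalar noise variable $Z$, define

$$c_p(Z)=\sup_X\frac{I(X;X+Z)}{\|X\|_p},\qquad \kappa_{p,r}=\inf_{\|Z\|_r\le1}c_p(Z).$$

Here $X$ is nonzero, finitely supported and independent of $Z$, and information is measured in nats. Let $\mathrm{Err}$ be the infimum of $\sup_D\mathbb E\|\mathcal M(D)-s(D)\|_r$ over all mechanisms that are $\varepsilon$-DP for groups of size $k$, on records with $\|x\|_p\le1$.

**Theorem 1.2.** *Fix $p\in(1,\infty]$ and $r\in[1,\infty]$. Let $d\to\infty$ with $\varepsilon\le1$, $\ln(nk/\varepsilon)\le d^{o(1)}$ and $\varepsilon n/(kd)\to\infty$. Under either the add/remove or the replacement adjacency,*

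$$\frac{\varepsilon}{kd}\,\mathrm{Err}\longrightarrow\kappa_{p,r}.$$

*The limit is the same for $(\varepsilon,\delta)$-DP with $\delta\le e^{-\omega(d)}$. Two values of the constant are*

$$\kappa_{\infty,\infty}=\ln2,\qquad \kappa_{2,2}=\kappa_*:=\max_{t>0}\frac{\ln(1+t^2)}{2t}=0.40237\ldots$$

**Theorem 1.3.** *Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$. Consider releasing the mean of $n$ records in $\{\pm1\}^d$ with $\ell_\infty$ error at most $\alpha$, with probability at least $2/3$, under $\varepsilon$-DP for replacement. As $d\to\infty$, the least $n$ for which this is possible is $(\ln2+o(1))\,d/(\alpha\varepsilon)$.*

In this regime, then, the $K$-norm mechanism is not asymptotically optimal, and replacing a record costs no more than adding one. Along the way we treat the Gaussian mechanism on an arbitrary bounded domain, and deduce pure group-level guarantees for a slight modification of DP-SGD.

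**Earlier work.** Pure DP error was known up to constant or polylogarithmic factors [HT10, BDKT12]. For marginals, Steinke and Ullman [SU15] showed that $4d/(\alpha\varepsilon)$ records suffice. Finer comparisons and optimality results concern additive, data-independent noise [GKOV15, DSZ21, JKY25, WBP26]. We know of no earlier determination of the constants above over all mechanisms.

Several ingredients are borrowed:

- Privacy bounds mutual information [MMP+10].
- The ratio $c_p$ is a variant of Verdú's capacity per unit cost [Ver90].
- Lipschitz envelopes of output densities appear in [BCSZ18] and are related to the inverse sensitivity mechanism [AD20].
- Our sparsification is Maurey's empirical method [Pis81].
- Our use of reverse hypercontractivity follows [LvHV20].

Section 2 collects the tools. Section 3 gives the mechanisms and then proves that they are tight. Section 4 evaluates the constants.

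## 2 Group-Level Capacity

### 2.1 Definitions and Lemmas

Records come from a domain $\mathcal X\subset\mathbb R^d$ containing $0$, and $\Delta=\sup_{x\in\mathcal X}|x|$. For groups of size $k$, the **add/remove adjacency** relates datasets when one is the other plus at most $k$ records. The **replacement adjacency** relates datasets of equal size that differ in at most $k$ records.

Padding with zeros turns a mechanism for replacement into one for add/remove. It therefore suffices to prove lower bounds for add/remove. For upper bounds, it suffices to achieve $(\varepsilon/k)$-DP for single records.

We write $\mathsf D_{1+\theta}(P\|Q)=\frac1\theta\ln\mathbb E_P(dP/dQ)^\theta$ for the Rényi divergence, and identify random variables with their laws. We use the standard fact that KL divergence is jointly convex and weakly lower semicontinuous.

**Lemma 2.1** (Kemperman [Kem74]; see [PW25, Chapter 5]). *Let $\mathcal P$ be a convex set of input laws for a channel, with $C=\sup_{\mathcal P}I(X;Y)<\infty$. There is a distribution $Q$ such that $\mathbb E_X\,\mathrm{KL}(P_{Y|X}\|Q)\le C$ for every input law in $\mathcal P$.*

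We need two ways to pass from KL divergence to Rényi divergence.

**Lemma 2.2.** *(a) If $dP/dQ\le e^B$ and $0<\theta\le1/B$, then $\mathsf D_{1+\theta}(P\|Q)\le(1+\theta(B+2))\,\mathrm{KL}(P\|Q)$.*

*(b) If $P=N(a,\sigma^2\mathbb I)$ and $G=N(0,\theta\sigma^2\mathbb I)$, then $\mathsf D_{1+\theta}(P*G\,\|\,Q*G)\le\mathrm{KL}(P\|Q)$ for every $Q$.*

*Proof.* (a) Let $L=\ln(dP/dQ)$ under $P$. Since $\theta L\le1$, we have $\ln\mathbb Ee^{\theta L}\le\theta\,\mathbb EL+\theta^2\,\mathbb EL^2$. For $L\le B$ we have $L^2\le(B+2)(e^{-L}-1+L)$. As $\mathbb Ee^{-L}\le1$, this gives $\mathbb EL^2\le(B+2)\,\mathbb EL$.

(b) Let $f$ be the density with respect to $P$ of the absolutely continuous part of $Q$. In standardized coordinates, $d(Q*G)/d(P*G)\ge T_\rho f$, where $T_\rho$ is the Gaussian noise operator with $\rho^2=1/(1+\theta)$. Borell's inequality [Bor82] states that $\|T_\rho f\|_{u}\ge\|f\|_{v}$ for $f\ge0$, $u\le v<1$ and $\rho^2\le(1-v)/(1-u)$. Take $u=-\theta$ and $v=0$, for which $\|f\|_0=e^{-\mathrm{KL}(P\|Q)}$. ∎

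### 2.2 High-Level Strategy

1. For each $j$, find one distribution $Q_j$ that imitates the noisy sum of any $j$ records at information cost $\varepsilon j$.
2. Add a tiny multiple of each $Q_j$ to the noise density.
3. Take a minimum over deletions, so that adding a record raises the density by a factor of at most about $e^\varepsilon$.
4. Take a maximum over deletions, so that adding a record barely lowers the density.
5. Show that neither operation changes the total mass by much.

The last step is where we use that the query is a sum. A union bound over all $n^j$ groups would cost $\ln n$ per record. But every group sum is close to $b$ times the sum of $\lfloor j/b\rfloor$ of its members, and this reduces the cost to $(\ln n)/b$.

## 3 Reducing Pure DP to Group-Level Capacity

### 3.1 Arbitrary Noise

**Theorem 3.1.** *Let $Z$ be a random vector in $\mathbb R^d$ and let $\theta\in(0,1]$. Suppose that for each $1\le j\le n$ there is a distribution $Q_j$ such that*

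$$\mathsf D_{1+\theta}(s(S)+Z\,\|\,Q_j)\le\varepsilon j\quad\text{for every multiset $S$ of $j$ records.}$$

*Let $\tau\ge\Delta$, $\gamma\in(0,1/4]$ and $\ell=\ln(2n/\gamma)$. There is a mechanism whose output on every $D$ of size at most $n$ is within total variation distance $3\gamma$ of $s(D)+Z+N(0,\tau^2\mathbb I)$, and which is $\varepsilon'$-DP for single records under both adjacencies, where*

$$\varepsilon'=\varepsilon+\frac{13\Delta\sqrt\ell}{\theta\tau}+4\gamma.$$

*Proof.* Rescale so that $\tau=1$ and $|x|\le\mu:=\Delta/\tau\le1$. Let $\varphi$ be the standard Gaussian density, and set

$$b=\lceil\sqrt{2\ell}/\mu\rceil,\qquad\lambda=b\mu^2,\qquad\text{so that}\qquad\lambda b=\lambda^2/\mu^2\ge2\ell.\tag{1}$$

Subsets of $D$ are taken by index. Put $\varepsilon_1=\varepsilon+5\lambda/\theta$ and define

$$g=\Big(P_Z+e^{-\ell}\sum_{j=1}^nQ_j\Big)*\varphi,$$

$$f_D(y)=\min_{S\subseteq D}e^{\varepsilon_1|S|}g\big(y-s(D\setminus S)\big),\qquad F_D(y)=\max_{R\subseteq D}e^{-\lambda|R|}f_{D\setminus R}(y).$$

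The mechanism samples from the density proportional to $F_D$.

*Pointwise bounds.* Let $D'=D\setminus\{x\}$. Restricting the minimum to sets containing $x$ gives $f_D\le e^{\varepsilon_1}f_{D'}$. Restricting the maximum in the same way gives $F_D\ge e^{-\lambda}F_{D'}$.

A term of $F_D$ with $x\in R$ is $e^{-\lambda}$ times a term of $F_{D'}$. A term with $x\notin R$ is at most $e^{\varepsilon_1}$ times such a term. Hence

$$e^{-\lambda}F_{D'}\le F_D\le e^{\varepsilon_1}F_{D'}.\tag{2}$$

In particular, replacing one record changes $F_D$ by a factor of at most $e^{\varepsilon_1+\lambda}$.

*Upper bound on the mass.* Fix $y$ and $R\subseteq D$, and write $\xi=y-s(D)$. Form $A$ by keeping each member of $R$ independently with probability $1/b$. Then $b\,s(A)$ has mean $s(R)$ and total variance at most $\lambda|R|$.

Because $g$ is a Gaussian convolution, $\ln g+|\cdot|^2/2$ is convex. Jensen's inequality and (1) give

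$$\mathbb E\big[\ln g(\xi+b\,s(A))-\ell|A|\big]\ge\ln g(\xi+s(R))-\frac{\lambda|R|}2-\frac{\ell|R|}b\ge\ln g(\xi+s(R))-\lambda|R|.$$

Some $A$ attains at least this expectation. Since $f_{D\setminus R}(y)\le g(\xi+s(R))$, it follows that $F_D(y)\le\sum_{A\subseteq D}e^{-\ell|A|}g(\xi+b\,s(A))$. Therefore

$$\int F_D\le(1+e^{-\ell})^n(1+ne^{-\ell})\le e^\gamma.\tag{3}$$

*Lower bound on the mass.* Take a nonempty $A\subseteq D$ with $b|A|\le n$, and apply the hypothesis to $b$ copies of $A$. By Markov's inequality, the likelihood ratio of $b\,s(A)+Z$ against $Q_{b|A|}$ exceeds

$$\exp\big(\varepsilon b|A|+\ell|A|/\theta\big)\tag{4}$$

with probability at most $e^{-\ell|A|}$. Let $E$ be the set of values of $Z$ for which this happens for no $A$. Then $\Pr[Z\notin E]\le(1+e^{-\ell})^n-1\le\gamma$.

Let $V=\{v:|\langle v,x\rangle|\le\lambda\text{ for all }x\in D\}$. By (1), its complement has Gaussian measure at most $2ne^{-\ell}=\gamma$. So the function

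$$h_D(y)=\mathbb E\big[\mathbf 1_E(Z)\,(\varphi\mathbf 1_V)(y-s(D)-Z)\big]$$

has mass at least $1-2\gamma$. It lies below the density of $s(D)+Z+N(0,\mathbb I)$. We claim that $h_D\le f_D$.

Fix $S\subseteq D$ of size $j$. Split $S$ into $\lfloor j/b\rfloor$ blocks of size $b$ and a remainder. Let $A$ contain one uniformly random member of each block, and put $w=s(S)-b\,s(A)$.

The blocks contribute to $w$ a centered vector of total variance at most $jb\mu^2=\lambda j$. The remainder contributes a vector of squared norm at most $\min(j,b)^2\mu^2\le\lambda j$. We can therefore fix $A$ with $|w|^2\le4\lambda j$. For $v\in V$ we also have $|\langle v,w\rangle|\le2\lambda j$, so $\varphi(v)\le e^{4\lambda j}\varphi(v+w)$. This gives

$$h_D(y)\le e^{4\lambda j}\,\mathbb E\big[\mathbf 1_E(Z)\,\varphi\big(y-s(D\setminus S)-(b\,s(A)+Z)\big)\big].$$

If $j<b$, then $A$ is empty and the expectation is at most $g(y-s(D\setminus S))$. If $j\ge b$, then (4) and (1) bound it by

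$$e^{(\varepsilon+\lambda/(2\theta))j}\,(Q_{b|A|}*\varphi)(y-s(D\setminus S))\le e^{(\varepsilon+\lambda/(2\theta))j+\ell}\,g(y-s(D\setminus S)),$$

and $\ell\le\lambda j/2$. In both cases $h_D(y)\le e^{\varepsilon_1j}g(y-s(D\setminus S))$, which proves the claim.

*Conclusion.* We have $F_D\ge f_D\ge h_D$, so $\int F_D\in[1-2\gamma,e^\gamma]$. The total variation distance is at most $1-(1-2\gamma)e^{-\gamma}\le3\gamma$. Normalizing adds at most $4\gamma$ to the privacy loss given by (2). Finally, $\varepsilon_1+\lambda\le\varepsilon+6\lambda/\theta$ and $6\lambda\le6\mu(\sqrt{2\ell}+1)\le13\mu\sqrt\ell$. ∎

### 3.2 Records in an $\ell_p$ Ball

*Proof of the upper bounds in Theorems 1.2 and 1.3.* Write $\kappa=\kappa_{p,r}$, which we may assume is finite, and $\varepsilon_0=\varepsilon/k$. Fix $\eta\in(0,1)$. Choose $Z_0$ with $\|Z_0\|_r\le1$ and $c_p(Z_0)\le\kappa+\eta$. Set

$$R=(\kappa+\eta)d/\varepsilon_0,\qquad Z_1=R(Z_0+\eta U),$$

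where $U$ is independent and uniform on $[-1,1]$. Scaling and data processing give $c_p(Z_1)\le\varepsilon_0/d$. Let $Z$ have $d$ independent coordinates distributed as $Z_1$.

Apply Lemma 2.1 to the finitely supported inputs with $\|X\|_p\le j$. This set contains the empirical law of the coordinates of any $a$ with $\|a\|_p\le j$. We obtain a scalar law $q_j$ such that $\sum_i\mathrm{KL}(a_i+Z_1\|q_j)\le\varepsilon_0j$ for all such $a$.

Next we make the likelihood ratios bounded. Every coordinate of a sum satisfies $|a_i|\le nd$. Let $\bar q$ be the law of $RZ_0+(nd+\eta R)U$. The law of $a_i+Z_1$ is at most $(1+nd/(\eta R))\,\bar q$. Define

$$q_j'=e^{-\eta\varepsilon_0/d}q_j+(1-e^{-\eta\varepsilon_0/d})\,\bar q.$$

Using $q_j'$ raises the total KL divergence by at most $\eta\varepsilon_0$. Each coordinate now has likelihood ratio at most $e^B$, where $B=O_\eta(\ln(nd/\varepsilon_0))\le d^{o(1)}$. With $\theta=\eta/(B+2)$, Lemma 2.2(a) gives

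$$\mathsf D_{1+\theta}\big(a+Z\,\|\,(q_j')^{\otimes d}\big)\le(1+\eta)^2\varepsilon_0j.$$

Apply Theorem 3.1 with $\tau=R/\ln d$ and $\gamma=\varepsilon_0/(nd)^2$. Since $p>1$, we have $\Delta=d^{\max(1/2,1/p)}=d^{1-\Omega(1)}$. The privacy parameter is therefore $((1+\eta)^2+o(1))\varepsilon_0$.

Clip the output to $[-nd,nd]^d$, which cannot increase the error. The expected error is then at most

$$\mathbb E\|Z\|_r+\tau\sqrt{2\ln(2d)}+6\gamma nd\le(1+\eta+o(1))R.$$

Replacing $\varepsilon_0$ by $\varepsilon_0/(1+\eta)^3$ and letting $\eta\to0$ proves the upper bound in Theorem 1.2.

This argument used no lower bound on $n$. For $r=\infty$ the noise $Z$ is bounded, so the error bound also holds with probability $1-o(1)$. With $\kappa_{\infty,\infty}=\ln2$, computed in Section 4, this gives the upper bound in Theorem 1.3. ∎

### 3.3 Gaussian Noise and DP-SGD

For Gaussian noise we can allow any bounded domain. Let $C_j$ be the supremum of $I(X;X+N(0,\sigma^2\mathbb I))$ over finitely supported $X$ whose values are sums of $j$ records. Define the **capacity per record** $c=\max_{1\le j\le n}C_j/j$, and let $\mu=\Delta/\sigma$.

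**Theorem 3.2.** *Consider the Gaussian mechanism $s(D)+N(0,\sigma^2\mathbb I)$ on datasets of size at most $n$.*

*(a) Let $2\mu^2\le\eta\le1/2$ and $\gamma\in(0,1/4]$. There is a mechanism within total variation distance $3\gamma$ of it on every dataset that is $\varepsilon$-DP under both adjacencies, with*

$$\varepsilon=(1+2\eta)c+19\eta^{-3/2}\mu\sqrt{\ln(2n/\gamma)}+4\gamma.$$

*(b) Every $\varepsilon$-DP mechanism within distance $1/2$ of it on every dataset has $\varepsilon\ge c-6\mu$.*

The bounds agree up to a factor $1+o(1)$ when $\mu\to0$ and $c\gg\mu\sqrt{\ln(2n/\gamma)}+\gamma$. We prove (b) in Section 3.5.

*Proof of (a).* Write $\sigma^2=(1+2\eta)\sigma_0^2$. Mutual information in a Gaussian channel is concave in the signal-to-noise ratio and vanishes at zero [GSV05]. So at noise level $\sigma_0$, the capacity for $j$ records is at most $(1+2\eta)cj$. Lemmas 2.1 and 2.2(b) verify the hypothesis of Theorem 3.1 for $Z=N(0,(1+\eta)\sigma_0^2\mathbb I)$ and $\theta=\eta$. Take $\tau^2=\eta\sigma_0^2\ge\eta\sigma^2/2\ge\Delta^2$. ∎

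The Gaussian maximum entropy bound gives $C_j\le\frac d2\ln(1+j^2\mu^2/d)$, and hence $c\le\kappa_*\mu\sqrt d$. We apply this to the two samplers studied in [Gan24].

**Corollary 3.3.** *Consider $T$ rounds of DP-SGD with noise multiplier $\sigma$ on at most $n$ examples. Use either Poisson sampling with probability $q$, or uniformly random batches of size $B$ from at least $B/q$ examples. Let $\gamma\in(0,1)$, and suppose $d,\sigma\to\infty$ with $\ln(nT\sigma/\gamma)=o(d)$. Then the sequence of all iterates is within total variation distance $\gamma$ of a mechanism that is $\varepsilon$-DP for adding or removing $k$ examples, where*

$$\varepsilon=kT\ln\big(1+q(e^{\varepsilon_0}-1)\big),\qquad\varepsilon_0=(\kappa_*+o(1))\sqrt d/\sigma.$$

*Proof.* In each round, replace the noisy batch sum by the mechanism of Theorem 3.2(a). Use failure parameter $\gamma/(3T\sigma)$ and let $\eta\to0$ slowly. This mechanism is $\varepsilon_0$-DP under both adjacencies, and the total variation distances sum to at most $\gamma$.

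Couple the batches drawn before and after adding one example. They agree except on an event of probability $q'\le q$, which is independent of the original batch. On that event they differ by one addition or one replacement. The likelihood ratio of a round therefore lies between $1-q'+q'e^{-\varepsilon_0}$ and $1-q'+q'e^{\varepsilon_0}$. These numbers have product at least 1, so the upper one bounds the loss in both directions. Basic composition and Lemma 1.1 finish the proof. ∎

For unmodified DP-SGD, a fixed batch size doubles the sensitivity [Gan24]. Here both samplers get the same $\varepsilon_0$. Pure DP still needs much more noise than $(\varepsilon,\delta)$-DP at customary values of $\delta$, so the corollary does not replace that accountant.

### 3.4 A Polynomial-Time Mechanism

The density in Theorem 3.1 involves all subsets of $D$. For the Euclidean ball, quadratic programs can replace this search. We assume exact real arithmetic and exact sampling from explicit one-dimensional densities.

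**Theorem 3.4.** *Let $\mu=\Delta/\sigma$, $\gamma\in(0,1/4]$ and $\ell=\ln(4nd/\gamma)$. On datasets of size at most $n$, there is a mechanism within total variation distance $3\gamma$ of $s(D)+N(0,\sigma^2\mathbb I)$ that is $\varepsilon$-DP under the add/remove adjacency, with*

$$\varepsilon=\kappa_*\mu\frac{d+2}{\sqrt d}+3\mu\sqrt{2\ell}+3\mu^2+4\gamma.$$

*Its expected running time is polynomial in $n$, $d$, $1/\mu$ and $\ell$.*

*Proof.* Rescale so that $\sigma=1$. Define $b$ and $\lambda$ by (1), and put $\varepsilon_1=\kappa_*\mu(d+2)/\sqrt d+2\lambda$. We write radial densities as functions of the squared radius $u$:

$$\varphi_v(u)=(2\pi v)^{-d/2}e^{-u/(2v)},\qquad\psi=\max_{v\ge1}\varphi_v/v,\qquad g=\max(\varphi_1,e^{-\ell}\psi).$$

Rounding $v$ up to a power of $1+1/d$ shows that $\psi$ has mass at most $\sqrt e\,(d+1)\le4d$. So $g$ has mass at most $1+\gamma$.

Let $M_j^D(\rho)=\max_{S\subseteq D,\,|S|\le j}\langle\rho,s(S)\rangle$, the sum of the at most $j$ largest positive inner products. For integers $m,j\ge0$, define

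$$U^D_{m,j}=\min\Big\{|\rho|^2+2M_j^D(\rho)+j^2\mu^2\ :\ \rho=y-\sum_{x\in D}(1-w_x)x,\ \ w\in[0,1]^D,\ \ \sum_xw_x\le m\Big\}.$$

This is a convex quadratic program of polynomial size. The output density is proportional to

$$F_D(y)=\max_{m\ge0}\ \min_{j\ge0}\ e^{\varepsilon_1j-\lambda m}g(U^D_{m,j}).$$

*Pointwise bounds.* Let $D'=D\setminus\{x\}$. We claim that

$$U^{D'}_{m,j}\le U^D_{m,j+1},\qquad U^D_{m+1,j}\le U^{D'}_{m,j+1}.\tag{5}$$

In each case, start from a minimizer $(w,\rho)$ of the right side.

For the first inequality, drop $w_x$. The residual becomes $\rho+(1-w_x)x$. Its squared norm grows by at most $2\langle\rho,x\rangle_++\mu^2$, and $M_j^{D'}$ grows by at most $j\mu^2$. Now use $\langle\rho,x\rangle_++M_j^{D'}(\rho)\le M_{j+1}^D(\rho)$.

For the second, suppose first that $\langle\rho,x\rangle\le0$. Setting $w_x=1$ keeps $\rho$, and $M_j^D(\rho)=M_j^{D'}(\rho)$. Otherwise set $w_x=0$, and use

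$$|\rho-x|^2\le|\rho|^2-2\langle\rho,x\rangle+\mu^2,\qquad M_j^D(\rho-x)\le\langle\rho,x\rangle+M_j^{D'}(\rho)+j\mu^2.$$

Since $g$ is decreasing, (5) gives $F_D\le e^{\varepsilon_1}F_{D'}$ and $F_{D'}\le e^{\varepsilon_1+\lambda}F_D$.

*Lower bound on the mass.* Let $\xi=y-s(D)$. Suppose that $|\xi|^2\ge d-2\sqrt{d\ell}$ and that $\langle\xi,x\rangle\le\lambda$ for all $x\in D$. By the Gaussian and chi-squared tail bounds, a standard Gaussian $\xi$ fails these conditions with probability at most $(n+1)e^{-\ell}\le\gamma$. When they hold, $U^D_{0,j}\le|\xi|^2+2\lambda j+j^2\mu^2$.

For $j<b$, this gives $g(U^D_{0,j})\ge e^{-3\lambda j/2}\varphi_1(|\xi|^2)$. For $j\ge b$, let $t=j\mu/\sqrt d$ and use the component $v=1+t^2$:

$$\ln\frac{\varphi_1(|\xi|^2)}{g(U^D_{0,j})}\le\ell+\frac{d+2}2\ln(1+t^2)+\lambda j+\frac{(d-|\xi|^2)\,t^2}{2(1+t^2)}\le\varepsilon_1j.$$

The last step uses $\ell\le\lambda j/2$, $\ln(1+t^2)\le2\kappa_*t$ and $t^2/(1+t^2)\le t/2$. Thus $F_D(y)\ge\varphi_1(|\xi|^2)$ on a set of Gaussian measure at least $1-\gamma$.

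*Upper bound on the mass.* Let $m$ attain the maximum in $F_D(y)$. Let $w$ attain $u=U^D_{m,0}$, and let $v\ge1$ be the variance of the component attaining $g(u)$. Then $g(u')\ge g(u)e^{-(u'-u)/(2v)}$ for all $u'$.

Put each $x$ in a set $A$ independently with probability $w_x/b$. By (1),

$$\mathbb E\Big[\frac{|\xi+b\,s(A)|^2-u}{2v}+\ell|A|\Big]\le\lambda m.$$

With ties broken deterministically, the method of conditional expectations finds a set $A(y)$ meeting this bound. Hence

$$F_D(y)\le e^{-\lambda m}g(u)\le e^{-\ell|A(y)|}\,g\big(|\xi+b\,s(A(y))|^2\big).\tag{6}$$

It follows that $1-\gamma\le\int F_D\le(1+e^{-\ell})^n(1+\gamma)\le e^{2\gamma}$. The privacy and total variation bounds follow as in Theorem 3.1.

*Sampling.* Draw $A\subseteq D$ with probability proportional to $e^{-\ell|A|}$, which is a product law. Let $y$ be $s(D)-b\,s(A)$ plus noise with density proportional to $g$. Reject if $A\ne A(y)$. Otherwise accept with probability equal to the ratio of the two ends of (6). An accepted $y$ has density proportional to $F_D$, and each trial succeeds with probability at least $1-3\gamma$.

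To evaluate $F_D(y)$, only $m\le n$ is needed. Also, $U^D_{m,j}\le\big((U^D_{m,0})^{1/2}+j\mu\big)^2$. Multiplying $v$ by $(1+j\mu)^2$ therefore gives

$$g(U^D_{m,j})\ge e^{-\ell-1/2}(1+j\mu)^{-(d+2)}g(U^D_{m,0}).$$

As $\varepsilon_1\ge\mu$, the minimum is attained at some $j=O((d+\ell)^2/\mu)$. ∎

Taking $\gamma=\varepsilon/(nd)^2$ and clipping as in Section 3.2, this mechanism attains the Euclidean constant $\kappa_*$ of Theorem 1.2 under the add/remove adjacency.

### 3.5 Tightness

An arbitrary mechanism can have error that depends on the data. We handle this by planting many independent groups, so that a typical coordinate of the error is nearly independent of the same coordinate of a typical group.

*Proof of the lower bound in Theorem 1.2.* Let $\delta\le e^{-\omega(d)}$. Suppose that along a subsequence, some mechanisms that are $(\varepsilon,\delta)$-DP for groups of size $k$ have expected error at most $\kappa''kd/\varepsilon$, where $\kappa''<\kappa'<\kappa_{p,r}$. Put $R=\kappa'kd/\varepsilon$. By Markov's inequality, the error is at most $R$ with probability at least $2\beta:=1-\kappa''/\kappa'$.

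The laws with $\|Z\|_r\le1$ form a weakly compact set, and $I(X;X+Z)$ is lower semicontinuous in the law of $Z$. So there is a finite list of finitely supported inputs $X_1,\dots,X_K$ such that every such $Z$ satisfies

$$I(X_a;X_a+Z)>\kappa'\|X_a\|_p\quad\text{for some }a\le K.\tag{7}$$

*The dataset.* Let $M\to\infty$ slowly, with $M\le d$. For $a\le K$ and $m\le M$, draw independent vectors $U^{a,m}$ with i.i.d. coordinates distributed as $X_a$. For each such vector $U$, insert a group of $J=\lceil R\|U\|_p\rceil$ copies of $RU/J$, or no copies if $U=0$. All records lie in the unit ball. Since $n/R\to\infty$, there are at most $n$ of them.

Let $Y$ be the output, and define

$$Z=Y/R-\sum_{a,m}U^{a,m},\qquad V^{a,m}=U^{a,m}+Z.$$

*Group privacy.* Fix $(a,m)$ and drop the superscripts. The vector $V$ is a function of $Y$ and the other groups. Let $Q$ be the law of this function when the group of $U$ is deleted from the input. This law does not depend on $U$.

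The deletion takes $\lceil J/k\rceil$ steps, and $\varepsilon\lceil J/k\rceil\le\kappa'd\|U\|_p+1$. Lemma 1.1 gives indistinguishability with additive term $\delta'=e^{O(d)}\delta$. Consequently,

$$\frac{dP_{UV}}{d(P_U\otimes Q)}\le2e^{\kappa'd\|U\|_p+1}\tag{8}$$

outside an event of probability at most $2\delta'$, which includes any singular part.

Let $P'$ be the joint law conditioned on $\|Z\|_r\le1$ and on (8) for all $KM$ groups. For large $d$, the conditioning event has probability at least $\beta$, so $P'\le P/\beta$. The norm $\|U\|_p$ is bounded and tends to $\|X_a\|_p$ in probability under $P$, and hence under $P'$. Uniformly over the groups,

$$\mathrm{KL}(P'_{UV}\,\|\,P_U\otimes Q)\le\kappa'd\,\|X_a\|_p+o(d).\tag{9}$$

*Reduction to one coordinate.* Since $P_U$ is a product law, the chain rule and data processing give

$$\mathrm{KL}(P'_{UV}\|P_U\otimes Q)\ge\mathrm{KL}(P'_{UV}\|P_U\otimes P'_V)\ge\sum_{i=1}^d\mathrm{KL}(P'_{U_iV_i}\|P_{X_a}\otimes P'_{V_i}).$$

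Choose $m\le M$ and $i\le d$ uniformly at random. Let $(\bar U_a,\bar Z)=(U^{a,m}_i,Z_i)$ under $P'$, and put $\bar V_a=\bar U_a+\bar Z$. Joint convexity and (9) give

$$\mathrm{KL}(P_{\bar U_a\bar V_a}\,\|\,P_{X_a}\otimes P_{\bar V_a})\le\kappa'\|X_a\|_p+o(1).\tag{10}$$

The law of $\bar Z$ does not depend on $a$, and $\|\bar Z\|_r\le1$. Pass to a subsequence on which it converges weakly to some $Z_*$ with $\|Z_*\|_r\le1$.

For each $i$, the empirical law of $(U_i^{a,m})_{m\le M}$ is within expected total variation distance $O(M^{-1/2})$ of $X_a$ under $P$. The same holds under $P'\le P/\beta$. Since $Z_i$ does not depend on the sampled index $m$, the pair $(\bar U_a,\bar Z)$ converges to the product of the laws of $X_a$ and $Z_*$.

Lower semicontinuity in (10) now gives $I(X_a;X_a+Z_*)\le\kappa'\|X_a\|_p$ for every $a$. This contradicts (7). ∎

*Proof of the lower bound in Theorem 1.3.* This is the usual packing argument [HT10]. Let $J=\lfloor\alpha n\rfloor+1$. In a fixed dataset, replace the first $J$ records by copies of $x\in\{\pm1\}^d$. The $2^d$ resulting datasets have disjoint sets of accurate answers. Lemma 1.1 gives $2^d\cdot\frac23e^{-\varepsilon J}\le1$, so $\alpha\varepsilon n\ge d\ln2-O(1)$. ∎

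*Proof of Theorem 3.2(b).* Fix $j$ and a finite set of sums of $j$ records. Let $X$ maximize the mutual information on this set, with value $C$ and output density $Q$. Let $L(a,y)$ be the log ratio of the density of $N(a,\sigma^2\mathbb I)$ to $Q$ at $y$.

By the optimality conditions for capacity, $L(a,a+\sigma G)$ has mean $C$ for every $a$ in the support of $X$, where $G$ is standard Gaussian. Its gradient in $G$ is $(a-\mathbb E[X\mid y])/\sigma$, which has norm at most $2j\mu$. The Poincaré and Chebyshev inequalities give $L\ge C-4j\mu$ with probability at least $3/4$. Under the private mechanism, this event has probability at least $1/4$.

For every fixed $y$ we have $\mathbb E_Xe^{L(X,y)}=1$. So on the empty dataset, whose output is independent of $X$, the event has probability at most $e^{-C+4j\mu}$. Lemma 1.1 yields $C\le\varepsilon j+4j\mu+\ln4$.

If $j\ge1/\mu$, this gives $C/j\le\varepsilon+6\mu$. If $j<1/\mu$, use $C\le j^2\mu^2/2$. ∎

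## 4 Numerical Results

We first evaluate the two constants, which completes the proof of Theorem 1.2.

**The cube.** If $|Z|\le1$ and $X$ is uniform on $\{\pm t\}$ with $t>1$, then $X+Z$ determines $X$. Hence $\kappa_{\infty,\infty}\ge\ln2$.

Conversely, let $Z$ be uniform on $[-1,1]$ and let $|X|\le t$. For $t\ge1$, the entropy bound gives $I(X;X+Z)\le\ln(1+t)\le t\ln2$. For $t<1$, let $Q$ be the equal mixture of $Z+t$ and $Z-t$. Its density is $1/2$ on $[t-1,1-t]$ and $1/4$ on the rest of its support. So $\mathrm{KL}(a+Z\|Q)=t\ln2$ whenever $|a|\le t$, and again $I(X;X+Z)\le t\ln2$. Thus $\kappa_{\infty,\infty}=\ln2$.

**The Euclidean ball.** For standard Gaussian $Z$ and $\|X\|_2=t$, we have $I(X;X+Z)\le\frac12\ln(1+t^2)$.

Conversely, let $\|Z\|_2\le1$ and $X\sim N(0,t^2)$. The best affine estimate of $X$ from $X+Z$ has mean squared error at most $t^2/(1+t^2)$. So $I(X;X+Z)\ge\frac12\ln(1+t^2)$. By lower semicontinuity, this bound holds in the limit for finitely supported approximations of $X$. Thus $\kappa_{2,2}=\kappa_*$, attained at $t\approx1.9803$.

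**Finite dimensions.** Take $\Delta=1$, $\varepsilon=1$, $n=10^9$ and $\gamma=10^{-6}$, under the add/remove adjacency. The table compares two noise levels per coordinate. The first is the standard deviation $\sqrt{d+1}/\varepsilon$ of the Euclidean $K$-norm mechanism. The second is the value of $\sigma$ certified by Theorem 3.4, rounded up.

| $d$ | $K$-norm mechanism | Theorem 3.4 | Ratio of squares |
|---|---|---|---|
| $10^4$ | 100 | 69 | 2.1 |
| $10^6$ | 1000 | 433 | 5.3 |
| $10^8$ | 10000 | 4056 | 6.1 |

The ratio tends to $\kappa_*^{-2}\approx6.18$. In the regime of Theorem 1.2, no mechanism can improve on this limit. We do not know whether the constant $\ln2$, or the optimal constants under replacement, can be attained in polynomial time.
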